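# A Short Proof of the Bernstein–von Mises Theorem for a Conditional Moment Equality Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short proof of the semiparametric Bernstein–von Mises theorem (BvM) of Walker (2024). The theorem concerns the posterior of an iterated minimum distance estimand, and the existing proof controls the iteration by showing that it is a uniform contraction. I show that no such analysis is needed. Each iterate fits the moment restrictions at least as well as the true parameter does, so its conditional moments are small. This one inequality gives both the rate of convergence and the efficient linear expansion, and a Laplace transform calculation finishes the proof. The argument uses weaker assumptions than the original and extends to the two-step and continuous updating estimands.

## 1. Introduction

### 1.1. Overview

A conditional moment equality model asserts that $E[g(W,Z,\gamma_0)\mid Z]=0$ for a known function $g$ and an unknown vector $\gamma_0$. Walker (2024) puts a nonparametric prior on the conditional density $p$ of $W$ given $Z$. He maps each $p$ to a parameter value $\gamma_n$ by repeatedly minimizing a weighted norm of the conditional moments $m(z,\gamma)=E_p[g(W,Z,\gamma)\mid Z=z]$, with the weights updated after each round. His main result, Theorem 2 of that paper, says that the posterior of $\gamma_n$ is asymptotically normal with the efficient variance of Chamberlain (1987).

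The existing proof rests on eight lemmas, seven of which serve to linearize $\gamma_n$ in $p$. They bound the weights, prove that one update is consistent, and use the implicit function theorem and a Hessian bound to show that updating is a uniform contraction. They then pass consistency to the limit of the iterates, control the plug-in Jacobians and weights, invert a Gram matrix, and obtain a preliminary rate. A further five-step argument produces the linearization.

My main contribution is to replace all of this by two short steps. Let $\|\cdot\|_n$ be the empirical $L^2$ norm. If the weight matrices have eigenvalues in $[1/K,K]$, then any minimizer $\gamma$ satisfies
$$
\|m(\cdot,\gamma)\|_n\le K\,\|m(\cdot,\gamma_0)\|_n, \tag{1}
$$
because $\gamma_0$ is a competitor in the minimization. The right side is $o(n^{-1/4})$ where the posterior concentrates. In the first step, identification turns (1) into $\gamma-\gamma_0=o(n^{-1/4})$. In the second, (1) shows that the instruments in the first-order condition can be replaced by the true optimal instruments at a cost of $o(n^{-1/2})$, since their error multiplies $m(\cdot,\gamma)$. The bounds do not depend on the round, so they hold for the limit as well.

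The shorter argument has two byproducts. It determines the joint limiting posterior of the iterated, two-step and continuous updating estimands, which Walker (2024, Remark 1) leaves open. It also replaces his supremum norm rate for the conditional second moments by an $L^2$ rate and eigenvalue bounds, which are easier to check for Gaussian process (GP) priors.

### 1.2. Literature

The closest work is Walker (2024), to whom the framework and the theorem are due. I keep his division of the problem into a linearization and a likelihood calculation, but I use none of his lemmas. I know of no other proof of the theorem. Chib, Shin and Simoni (2022) and Kankanala (2025) prove BvMs for conditional moment models with different posteriors, based on a tilted empirical likelihood and a quasi-likelihood, respectively.

A second literature concerns minimum distance estimation. Comparing the norm of the moments at a minimizer with its value at the truth is a classical device. I take it from Pakes and Pollard (1989), and versions for conditional moments appear in Chen and Pouzo (2012). That estimation of optimal instruments has no first-order effect is also well known (Newey, 1990; Ai and Chen, 2003). The contraction approach to iterated weighting follows Hansen and Lee (2021), who allow misspecification, so that the minimized moments need not be small. My observation is that under correct specification the two classical ideas apply to all iterates at once.

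A third literature develops general semiparametric BvMs. The passage from linearization to posterior normality uses the Laplace transform method of Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015), as Walker's proof does. I claim no new idea for that part, and I write it out in full. Rosa (2026) offers an alternative based on Stein's method. It uses differential conditions on priors over finite-dimensional manifolds, which are different hypotheses from those considered here.

### 1.3. Outline

Section 2 defines the posterior and the estimand. Section 3 states the results and checks that they contain Walker's theorem. Section 4 treats GP priors, and Section 5 discusses the limits of the method. All proofs are in the Appendix, where Sections A.1–A.3 make up the entire proof of the BvM.

## 2. Bayesian Inference Framework

The data are $(W_i,Z_i)$, $i=1,\dots,n$, with values in $\mathcal W\times\mathcal Z\subseteq\mathbb R^{d_w}\times\mathbb R^{d_z}$. Inference is conditional on the realization $\{z_i\}$ of $\{Z_i\}_{i\ge1}$. Let $W^{(n)}=(W_1,\dots,W_n)$, and let $\Pi$ be a prior on a measurable space $\mathcal P$ of conditional densities. The prior may depend on $\{z_i\}$. The likelihood and posterior are
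$$
L_n(p)=\prod_{i=1}^n p(W_i\mid z_i),\qquad d\Pi(p\mid W^{(n)})=\frac{L_n(p)\,d\Pi(p)}{\int L_n\,d\Pi}.
$$

Write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a function $f$ on $\mathcal Z$, put $\mathbb E_n[f]=n^{-1}\sum_{i=1}^nf(z_i)$ and $\|f\|_n^2=\mathbb E_n[|f|^2]$. For $p\in\mathcal P$ and $\gamma\in\Gamma\subseteq\mathbb R^{d_\gamma}$, define
$$
m(z,\gamma)=E_p[g(W,Z,\gamma)\mid Z=z],\qquad \Sigma(z,\gamma)=E_p[g(W,Z,\gamma)g(W,Z,\gamma)'\mid Z=z],
$$
and let $M(z,\gamma)=\partial m(z,\gamma)/\partial\gamma'$. I usually omit the argument $z$, so that $m(\gamma)$, $M(\gamma)$ and $\Sigma(\gamma)$ are functions on $\mathcal Z$ that depend on $p$.

Starting from any $\gamma_{n,0}\in\Gamma$, define for $r\ge1$
$$
\gamma_{n,r}\in\operatorname*{arg\,min}_{\gamma\in\Gamma}Q_n(\gamma,\gamma_{n,r-1}),\qquad Q_n(\gamma,\tilde\gamma)=\mathbb E_n\big[m(\gamma)'\Sigma(\tilde\gamma)^{-1}m(\gamma)\big].
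$$
The estimand is $\gamma_n=\gamma_{n,\infty}=\lim_{r\to\infty}\gamma_{n,r}$. Given $\{z_i\}$, it is a function of $p$ alone.

**Assumption 1.** *For almost every $\{z_i\}$ and every $n$:*

1. *$L_n(p)$ is jointly measurable in $(W^{(n)},p)$, and $0<\int L_n\,d\Pi<\infty$ almost surely under the true distribution.*
2. *The limit $\gamma_n$ exists for every $p\in\mathcal P$ and is measurable in $p$.*

This assumption only ensures that $\gamma_n$ has a posterior distribution.

## 3. Semiparametric Bernstein–von Mises Theorem

### 3.1. Assumptions about the Data-Generating Process

Let $p_0$ be the true conditional density, and let $m_0$, $M_0$ and $\Sigma_0$ be the functions above at $p=p_0$. An expectation $E$ without a subscript is taken under the true distribution.

**Assumption 2.**

1. *The pairs $(W_i,Z_i)$ are i.i.d. with conditional density $p_0$. The set $\Gamma$ is compact, and $m_0(z,\gamma_0)=0$ for all $z$.*
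2. *There is an open ball $\Gamma_0\subseteq\Gamma$ centered at $\gamma_0$ on which $m_0(z,\cdot)$ is differentiable and on which $M_0(z,\cdot)$ and $\Sigma_0(z,\cdot)$ are Lipschitz, uniformly in $z$. The function $M_0(\cdot,\gamma_0)$ is bounded.*
3. *The eigenvalues of $\Sigma_0(z,\gamma)$ are bounded away from zero and infinity on $\mathcal Z\times\Gamma$.*

**Assumption 3.**

1. *The functions $m_0(\gamma)'\Sigma_0(\gamma_0)^{-1}m_0(\gamma)$ of $Z$ satisfy the strong law of large numbers uniformly in $\gamma\in\Gamma$.*
2. *For each $\xi>0$, $\inf\{E|m_0(Z,\gamma)|^2:\gamma\in\Gamma,\ |\gamma-\gamma_0|\ge\xi\}>0$.*
3. *The matrix $E[M_0(Z,\gamma_0)'M_0(Z,\gamma_0)]$ is nonsingular.*

Abbreviate the true Jacobian, the true conditional variance and the optimal instruments by
$$
D=M_0(\gamma_0),\qquad S=\Sigma_0(\gamma_0),\qquad A=D'S^{-1}.
$$
These are bounded functions of $z$. The information matrix $V_0=E[A(Z)D(Z)]$ is positive definite by Assumptions 2.3 and 3.3. Chamberlain's efficient influence function is
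$$
\chi(w,z)=-V_0^{-1}A(z)\,g(w,z,\gamma_0).
$$

### 3.2. Assumptions about the Prior

From here on, convergence in probability refers to the true distribution of $\{W_i\}$ given $\{z_i\}$.

**Assumption 4.** *For almost every $\{z_i\}$, there are nonrandom measurable sets $\mathcal P_n\subseteq\mathcal P$, numbers $\varepsilon_n=o(n^{-1/4})$ and a constant $K\ge1$ with the following properties.*

1. *$\Pi(\mathcal P_n\mid W^{(n)})\to1$ in probability.*
2. *For large $n$, all $p\in\mathcal P_n$ and all $i\le n$, the function $m(z_i,\cdot)$ is continuously differentiable on $\Gamma_0$, and the eigenvalues of $\Sigma(z_i,\gamma)$ lie in $[1/K,K]$ for all $\gamma\in\Gamma$.*
3. *For large $n$ and all $p\in\mathcal P_n$, each of the following is at most $\varepsilon_n$:*
$$
\sup_{\gamma\in\Gamma}\|m(\gamma)-m_0(\gamma)\|_n,\qquad \sup_{\gamma\in\Gamma_0}\|M(\gamma)-M_0(\gamma)\|_n,\qquad \sup_{\gamma\in\Gamma_0}\|\Sigma(\gamma)-\Sigma_0(\gamma)\|_n.
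$$
4. *For each $t$ near zero, $\sup_{p\in\mathcal P_n}\max_{i\le n}E_p[e^{|t'\chi(W,Z)|}\mid Z=z_i]=O(1)$.*

### 3.3. Bernstein–von Mises Theorem

#### 3.3.1. Main Result

Define a linear functional of $p$ and an efficient centering by
$$
b_n(p)=\frac1n\sum_{i=1}^nE_p[\chi(W,Z)\mid Z=z_i]=-V_0^{-1}\mathbb E_n[A\,m(\gamma_0)],\qquad \hat\gamma_n=\gamma_0+\frac1n\sum_{i=1}^n\chi(W_i,z_i).
$$
The first theorem linearizes every iterate from the second onward. The case $r=\infty$ is Walker's Theorem 1.

**Theorem 1.** *Under Assumptions 1–4, for almost every $\{z_i\}$,*
$$
\sup_{p\in\mathcal P_n}\ \sup_{2\le r\le\infty}\sqrt n\,\big|\gamma_{n,r}-\gamma_0-b_n(p)\big|\longrightarrow0 .
$$

For the BvM, let $p_t$ be the conditional density with $p_t(w\mid z)\propto p(w\mid z)\exp(-t'\chi(w,z)/\sqrt n)$. Let $d_{BL}(\mu,\nu)$ be the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over $1$-Lipschitz functions $f$ with values in $[-1,1]$.

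**Theorem 2.** *Let Assumptions 1–4 hold. Suppose that, for almost every $\{z_i\}$ and each $t$ near zero,*
$$
\frac{\int_{\mathcal P_n}L_n(p_t)\,d\Pi(p)}{\int_{\mathcal P_n}L_n(p)\,d\Pi(p)}\longrightarrow1\quad\text{in probability.} \tag{2}
$$
*Then, for almost every $\{z_i\}$,*
$$
d_{BL}\Big(\Pi\big(\sqrt n(\gamma_n-\hat\gamma_n)\in\cdot\mid W^{(n)}\big),\ \mathcal N(0,V_0^{-1})\Big)\longrightarrow0\quad\text{in probability.}
$$

#### 3.3.2. Comments about the BvM

First, Theorem 2 contains Walker's Theorem 2. The conclusion is the same, and (2) is his prior invariance condition (4). His Assumptions 1–10 imply mine, with the same sets $\mathcal P_n$, once his neighborhood $\Gamma_0$ is shrunk to a ball:

| Assumption here | Follows from Walker's |
|---|---|
| 1 | 1, 2, 3 |
| 2.1 | 4, 5 |
| 2.2 | 6.2, 7.2 (bounded derivatives on a ball give Lipschitz bounds) |
| 2.3 | 7.1 |
| 3.1, 3.2, 3.3 | 8.1, 8.2, 9.2, respectively |
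| 4.1, 4.4 | 10.1, 10.3(f), respectively |
| 4.2 | 10.2(a), 7.1, 10.3(c) |
| 4.3 | 10.3(a)–(c) |

Only the last two rows need comment. His condition 10.3(c) requires $\max_{i\le n}|\Sigma(z_i,\gamma)-\Sigma_0(z_i,\gamma)|=o(n^{-1/4})$ uniformly on $\Gamma\times\mathcal P_n$. This maximum dominates the norm $\|\cdot\|_n$. Since it tends to zero, it also transfers eigenvalue bounds from $\Sigma_0$ to $\Sigma$. Theorem 2 does not use his conditions 6.1, 9.1, 10.2(b), 10.3(d) or 10.3(e), or the second derivatives in 10.2(a).

Second, the proof uses only two facts about the estimand: inequality (1), and a first-order condition whose weights are evaluated near $\gamma_0$. Other estimands share these properties. Let $\gamma_{n,0}$ minimize $\|m(\gamma)\|_n$ over $\Gamma$, so that $\gamma_{n,1}$ is the two-step estimand. Let the continuous updating estimand $\gamma_{n,CU}$ minimize $Q_n(\gamma,\gamma)$ over $\Gamma$.

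**Corollary 1.** *Let the hypotheses of Theorem 2 hold, and let these estimands exist and be measurable. Suppose that, for large $n$, $\Sigma(z_i,\cdot)$ is differentiable on $\Gamma_0$ with derivative bounded uniformly in $n$, $i\le n$ and $p\in\mathcal P_n$. Then, for almost every $\{z_i\}$, the posterior of*
$$
\sqrt n\,(\gamma_n-\hat\gamma_n,\ \gamma_{n,1}-\hat\gamma_n,\ \gamma_{n,CU}-\hat\gamma_n)
$$
*converges in $d_{BL}$, in probability, to the law of $(G,G,G)$, where $G\sim\mathcal N(0,V_0^{-1})$.*

The added condition on $\Sigma$ follows from Walker's 10.2(b) and 10.3(e). It is needed only for $\gamma_{n,CU}$.

## 4. Verifying Assumption 4 with GPs

All rates in Assumption 4 are in the empirical $L^2$ norm, so they can be read off from a Hellinger rate. Let
$$
H_n^2(p,p_0)=\frac1n\sum_{i=1}^n\int\big(\sqrt{p(w\mid z_i)}-\sqrt{p_0(w\mid z_i)}\big)^2\,dw .
$$

**Proposition 1.** *Let Assumptions 2 and 3 hold. Let $g$ be bounded, and let it be continuously differentiable in $\gamma\in\Gamma_0$ with bounded derivative. Suppose there are $c>0$ and $\delta_n=o(n^{-1/4})$ such that every $p\in\mathcal P_n$ satisfies $c\,p_0\le p\le p_0/c$ and $H_n(p,p_0)\le\delta_n$. Then Assumptions 4.2–4.4 hold.*

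Consider the logistic GP priors in Section 5 of Walker (2024), under his Assumptions 11–14. The conditions on $g$ hold by continuity and compactness, after shrinking $\Gamma_0$. The process is bounded by a constant $\bar B$, so each $p$ is within a factor $e^{2\bar B}$ of a parametric base density. The base densities and $p_0$ are continuous and positive on compact sets, which gives the constant $c$.

For these priors, a posterior Hellinger rate of $o(n^{-1/4})$ therefore suffices for Assumption 4. The supremum norm rate, which Walker derives by a wavelet argument under additional smoothness conditions in his Proposition 2, is not required. Condition (2) must still be checked separately.

## 5. Conclusion and Extensions

Under correct specification, minimization by itself makes the conditional moments small, and this is enough to linearize the estimand. The dynamics of the iteration matter only for the existence of its limit, which is a hypothesis both here and in the original theorem. Stopping at any fixed $r\ge2$ avoids even that hypothesis, since the proof of Theorem 2 applies unchanged to a measurable $\gamma_{n,r}$.

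The shortcut does not extend to misspecified models. There the right side of (1) does not vanish, and errors in the weights have a first-order effect. A BvM in that setting would presumably need a fixed point analysis like that of Hansen and Lee (2021).

## Appendix A. Proofs

### A.1. Conventions

Let $V_n=\mathbb E_n[AD]$. Since $AD$ is bounded, the law of the iterated logarithm gives $V_n-V_0=O(\sqrt{\log\log n/n})$ almost surely. Fix a realization $\{z_i\}$ for which this bound and all the almost sure hypotheses hold.

Enlarge $\varepsilon_n$, keeping it $o(n^{-1/4})$, so that $|V_n-V_0|\le\varepsilon_n$. Enlarge $K$ so that the eigenvalues of $\Sigma_0$ also lie in $[1/K,K]$.

Throughout, $n$ is large and $p\in\mathcal P_n$. Every $O(\cdot)$ and $o(\cdot)$ term has a nonrandom bound that is uniform in $p$, $\gamma$, $r$ and $i$. The threshold for "large $n$" is uniform in the same sense.

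### A.2. Proof of Theorem 1

Step 1 locates every iterate, and Step 2 linearizes it. Both use the following bounds. For $\gamma=\gamma_0+h\in\Gamma_0$, Assumptions 2.2 and 4.3 give
$$
\|M(\gamma)-D\|_n+\|\Sigma(\gamma)-S\|_n=O(\varepsilon_n+|h|). \tag{3}
$$
Integrating $M-D$ along the segment from $\gamma_0$ to $\gamma$ then gives
$$
\|m(\gamma)-m(\gamma_0)-Dh\|_n=O\big((\varepsilon_n+|h|)\,|h|\big). \tag{4}
$$

**Step 1.** Let $1\le r<\infty$, and write $\gamma=\gamma_{n,r}=\gamma_0+h$ and $\tilde\gamma=\gamma_{n,r-1}$. Since $m_0(\gamma_0)=0$, Assumption 4.3 gives $\|m(\gamma_0)\|_n\le\varepsilon_n$. The eigenvalue bounds and the minimality of $\gamma$ yield
$$
\|m(\gamma)\|_n^2\le K\,Q_n(\gamma,\tilde\gamma)\le K\,Q_n(\gamma_0,\tilde\gamma)\le K^2\|m(\gamma_0)\|_n^2\le K^2\varepsilon_n^2. \tag{5}
$$

I claim that any $\gamma=\gamma_0+h\in\Gamma$ with $\|m(\gamma)\|_n\le K\varepsilon_n$ has $h=O(\varepsilon_n)$. By Assumption 4.3, $\|m_0(\gamma)\|_n\le(K+1)\varepsilon_n$. By Assumption 3.1,
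$$
K^{-1}E|m_0(\gamma)|^2\le E\big[m_0(\gamma)'S^{-1}m_0(\gamma)\big]\le K\|m_0(\gamma)\|_n^2+o(1)=o(1).
$$
Assumption 3.2 now forces $h=o(1)$. Hence (4) applies, and
$$
\big(h'V_nh/K\big)^{1/2}\le\|Dh\|_n\le(K+1)\varepsilon_n+o(1)\,|h| .
$$
The left side is at least a positive constant times $|h|$, because $V_n\to V_0$ and $V_0$ is positive definite. This proves the claim.

**Step 2.** Now let $2\le r<\infty$. By Step 1, both $\gamma$ and $\tilde\gamma$ are within $O(\varepsilon_n)$ of $\gamma_0$. In particular, $\gamma$ is an interior minimizer, so
$$
\mathbb E_n[\hat A\,m(\gamma)]=0,\qquad\text{where }\hat A=M(\gamma)'\Sigma(\tilde\gamma)^{-1}. \tag{6}
$$
Since $AS=D'$,
$$
\hat A-A=\big\{(M(\gamma)-D)'-A(\Sigma(\tilde\gamma)-S)\big\}\,\Sigma(\tilde\gamma)^{-1}.
$$
The matrices $A$ and $\Sigma(\tilde\gamma)^{-1}$ are bounded at the points $z_i$, so (3) gives $\|\hat A-A\|_n=O(\varepsilon_n)$. By (6), the Cauchy–Schwarz inequality and (5),
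$$
\big|\mathbb E_n[A\,m(\gamma)]\big|\le\|\hat A-A\|_n\,\|m(\gamma)\|_n=O(\varepsilon_n^2).
$$
On the other hand, (4) and $|(V_n-V_0)h|=O(\varepsilon_n^2)$ give
$$
\mathbb E_n[A\,m(\gamma)]=\mathbb E_n[A\,m(\gamma_0)]+V_nh+O(\varepsilon_n^2)=V_0\big(h-b_n(p)\big)+O(\varepsilon_n^2).
$$
Therefore $\gamma_{n,r}-\gamma_0-b_n(p)=O(\varepsilon_n^2)=o(n^{-1/2})$. The bound is uniform in $r$, so it also holds for the limit $\gamma_n$. $\square$

### A.3. Proof of Theorem 2

Let $T_n=\sqrt n(\gamma_n-\hat\gamma_n)$, and let $\mu_n$ be the law of $T_n$ under the posterior conditioned on $\mathcal P_n$. Set $\mu_n$ equal to the point mass at zero if $\Pi(\mathcal P_n\mid W^{(n)})=0$, an event whose probability tends to zero. The $d_{BL}$ distance from $\mu_n$ to the posterior law of $T_n$ is at most $2\Pi(\mathcal P_n^c\mid W^{(n)})$. By Assumption 4.1, it suffices to prove the conclusion for $\mu_n$.

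Let $U$ be an open ball around zero on which Assumption 4.4 and (2) hold. Step 1 shows that (2) is a statement about the Laplace transform of $\mu_n$, and Step 2 applies the continuity theorem.

**Step 1.** Fix $t\in U$. Let $E_i$ and $\operatorname{Var}_i$ denote the mean and variance under $p(\cdot\mid z_i)$. The exponential series gives
$$
\big|e^{-x/\sqrt n}-1+x/\sqrt n-x^2/(2n)\big|\le n^{-3/2}e^{|x|}.
$$
Take $x=t'\chi$, and recall that $E_ie^{|t'\chi|}=O(1)$. Taking expectations and using $\log(1+u)=u-u^2/2+O(|u|^3)$ yields
$$
\log E_i\,e^{-t'\chi/\sqrt n}=-\frac{t'E_i\chi}{\sqrt n}+\frac{t'\operatorname{Var}_i(\chi)\,t}{2n}+O(n^{-3/2}). \tag{7}
$$
By Assumption 4.3 and $\mathbb E_n[ASA']=V_n\to V_0$,
$$
\frac1n\sum_{i=1}^n\operatorname{Var}_i(\chi)=V_0^{-1}\,\mathbb E_n\big[A\{\Sigma(\gamma_0)-m(\gamma_0)m(\gamma_0)'\}A'\big]\,V_0^{-1}=V_0^{-1}+o(1).
$$
The definition of $p_t$, the sum of (7) over $i$, and Theorem 1 now give, in turn,
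$$
\begin{aligned}
L_n(p_t)&=L_n(p)\exp\Big\{-\sqrt n\,t'(\hat\gamma_n-\gamma_0)-\sum_{i=1}^n\log E_i\,e^{-t'\chi/\sqrt n}\Big\}\\
&=L_n(p)\exp\Big\{\sqrt n\,t'\big(\gamma_0+b_n(p)-\hat\gamma_n\big)-\tfrac12t'V_0^{-1}t+o(1)\Big\}\\
&=L_n(p)\exp\Big\{t'T_n-\tfrac12t'V_0^{-1}t+o(1)\Big\}.
\end{aligned}
$$
The remainder is uniform on $\mathcal P_n$. Integrating over $\mathcal P_n$ shows that the ratio in (2) equals $e^{-t'V_0^{-1}t/2+o(1)}\int e^{t'x}\,d\mu_n(x)$. Hence, for each $t\in U$,
$$
\int e^{t'x}\,d\mu_n(x)\longrightarrow e^{t'V_0^{-1}t/2}\quad\text{in probability.} \tag{8}
$$

**Step 2.** I use two classical facts.

- If finite convex functions on $U$ converge on a dense subset to a function that is continuous on $U$, then they converge to it on all of $U$ (Rockafellar, 1970, Theorem 10.8).
- If the Laplace transforms of probability measures $\nu_n$ and $\nu$ are finite on $U$, and those of $\nu_n$ converge there to that of $\nu$, then $\nu_n\to\nu$ weakly (Curtiss, 1942, with the Cramér–Wold device). Equivalently, $d_{BL}(\nu_n,\nu)\to0$ (Dudley, 2002, Theorem 11.3.3).

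Take any subsequence. By a diagonal argument, it has a further subsequence along which, almost surely, the convergence in (8) holds at every $t\in U$ with rational coordinates. The left side of (8) is convex in $t$, and it is finite because $\Gamma$ is compact. By the two facts, $d_{BL}(\mu_n,\mathcal N(0,V_0^{-1}))\to0$ almost surely along the further subsequence. Since the first subsequence was arbitrary, the whole sequence converges in probability. $\square$

### A.4. Proof of Corollary 1

The unweighted minimizer satisfies $\|m(\gamma_{n,0})\|_n\le\|m(\gamma_0)\|_n\le\varepsilon_n$. By the claim in Step 1 of Section A.2, it is within $O(\varepsilon_n)$ of $\gamma_0$. Step 2 of that section therefore applies with $r=1$.

For $\gamma=\gamma_{n,CU}$,
$$
\|m(\gamma)\|_n^2\le K\,Q_n(\gamma,\gamma)\le K\,Q_n(\gamma_0,\gamma_0)\le K^2\varepsilon_n^2,
$$
so the same claim gives $\gamma-\gamma_0=O(\varepsilon_n)$. Take $\tilde\gamma=\gamma$ in the definition of $\hat A$. The $j$th first-order condition reads
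$$
\big(\mathbb E_n[\hat A\,m(\gamma)]\big)_j=\tfrac12\,\mathbb E_n\big[m(\gamma)'\Sigma(\gamma)^{-1}\{\partial\Sigma(\gamma)/\partial\gamma_j\}\Sigma(\gamma)^{-1}m(\gamma)\big]=O(\varepsilon_n^2).
$$
Thus (6) holds up to $O(\varepsilon_n^2)$, which does not change the conclusion of Step 2.

All three estimands consequently equal $\gamma_0+b_n(p)+o(n^{-1/2})$ uniformly on $\mathcal P_n$. On that set the vector in the corollary is $(T_n,T_n,T_n)+o(1)$. The result follows from Assumption 4.1 and Theorem 2. $\square$

### A.5. Proof of Proposition 1

Dominated convergence shows that $m(z,\cdot)$ is continuously differentiable on $\Gamma_0$, with $M=E_p[\partial g/\partial\gamma'\mid Z]$. The same holds at $p_0$. The density bounds give $c\,\Sigma_0\le\Sigma\le\Sigma_0/c$ in the semidefinite order. Together with Assumption 2.3, this proves Assumption 4.2.

The $L^1$ distance between two densities is at most twice their Hellinger distance. For any bounded vector- or matrix-valued function $f(w,z)$, it follows that
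$$
\big\|E_p[f\mid Z=\cdot\,]-E_{p_0}[f\mid Z=\cdot\,]\big\|_n\le2\sup|f|\;H_n(p,p_0).
$$
Taking $f$ to be $g$, $\partial g/\partial\gamma'$ and $gg'$ proves Assumption 4.3, with $\varepsilon_n$ a constant multiple of $\delta_n$. Assumption 4.4 holds because $\chi$ is bounded. $\square$
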